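# Random inertia yields finite identification and strictly complementary limits in primal-dual splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen, Tang and Peng proposed inertial primal-dual algorithms for minibatch and distributed optimization. Their model problem is a regression whose $l_1$ regularizer is divided among the batches. We ask whether the iterates ever become sparse. The answer depends on whether the inertial parameters come arbitrarily close to $1$. Under the usual hypothesis $\sup_k\alpha_k<1$, the iterates can stay dense forever on a nondegenerate scalar Lasso problem. Suppose instead that the $\alpha_k$ are i.i.d., have an atom at $0$ and essential supremum at least $1$, and satisfy a moment condition. Then, for polyhedral nonsmooth terms and a class of smooth terms containing the least-squares and logistic losses, the proximal iterates are almost surely complementary to every solution after finitely many steps. No nondegeneracy is assumed. With under-relaxation and no other atom, the limit lies in the relative interior of the solution set for almost every starting point, as it does for interior point methods. Both results extend to stochastic coordinate descent when the smooth term is quadratic and some solution is strictly complementary.

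**MR Subject Classification** 47H09, 90C25, 65K05

## 1 Introduction

We study which solution an inertial primal-dual method selects for the problem
$$\min_{x\in\mathcal X} f(x)+g(x)+h(Dx),\tag{1.1}$$
and whether its iterates acquire the structure of the solutions in finite time. Here $D:\mathcal X\to\mathcal Y$ is a linear map between Euclidean spaces, the three functions are convex, and $f$ is smooth.

Wen, Tang and Peng [1] added inertia to the splitting of Condat [2] and to the minibatch and distributed algorithms of Bianchi, Hachem and Iutzeler [3]. For $l_1$-regularized regression, they give each of $N$ batches a copy of the variable and a fraction $1/N$ of the regularizer. This leaves the minimizers unchanged, but it creates a polyhedron of dual solutions whose boundary points are degenerate, even when the original problem is not. The difficulty is absent when a coordinator handles the whole regularizer, as in [4].

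The known identification results do not settle this case. Liang, Fadili and Peyré [5] assume that the *limit* of the algorithm is strictly complementary. The results of [6–8] remove this assumption but leave the degenerate indices undetermined. For linear programs, it was shown very recently that the primal-dual hybrid gradient method (PDHG) identifies those indices too [9], although its limit may remain degenerate. Strictly complementary limits are obtained with barriers, in interior point methods [10] and in a log-det variant of PDHG [11].

Our contributions are the following.

(I) We draw the scalar inertial parameter at random and keep the primal-dual operator unchanged. We prove finite identification with no nondegeneracy assumption, and convergence to the relative interior of the solution set (Theorem 3.1). For linear programs, this gives a PDHG method whose limit is strictly complementary.

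(II) We extend both results to random block updates, for quadratic $f$, provided that some solution is strictly complementary (Theorem 4.1).

(III) We deduce finite support recovery for the minibatch and distributed algorithms (Theorem 5.1). We also show that the threshold $1$ is exact. For every $\bar\alpha<1$ there is an instance on which all sequences in $[0,\bar\alpha]$ fail, from an open set of starting points (Theorem 5.2). In particular, the theorem of [9] does not extend to Condat's splitting with a quadratic term.

The mechanism is overshooting. It is a classical cause of finite termination in relaxation methods [12] and in oscillators with dry friction [13]. Random parameters that leave the deterministic range, subject to a moment condition, appear for relaxation in the work of Combettes and Madariaga [14].

Section 2 collects facts about polyhedral problems. Section 3 presents the algorithm and treats full updates, and Section 4 treats coordinate descent. Section 5 contains the applications and the counterexample.

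## 2 Preliminaries

Standard inner products are written $u\cdot v$. For $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y$, put
$$\varphi(z)=g(x)+h^*(y),\quad Bz=(\nabla f(x),0),\quad Mz=(D^*y,-Dx),\quad v_z=-Bz-Mz .$$
The map $M$ is skew. The set of primal-dual solutions is $\mathcal S=\{z: v_z\in\partial\varphi(z)\}$.

**Assumption 2.1.**

1. The functions $g$ and $h$ are proper, convex and polyhedral.
2. $f(x)=\psi(Ax)+c_0\cdot x$, where $A$ is linear and $\psi$ is differentiable and strongly convex on bounded sets. The gradient $\nabla f$ is Lipschitz.
3. $\mathcal S\ne\emptyset$.

Condition 2 covers affine functions, convex quadratics and the logistic loss.

**Definition 2.1.** A solution $b$ is *strictly complementary* if $v_b\in\operatorname{ri}\partial\varphi(b)$. The *complementarity face* is
$$\mathcal M=\{z:\ v_b\in\partial\varphi(z)\text{ for every }b\in\mathcal S\}.$$

For example, if $g=\|\cdot\|_1$, then $z\in\mathcal M$ forces $x_i=0$ as soon as *some* solution $b$ has $|(v_b)_i|<1$.

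**Definition 2.2.** An operator $T$ on a space with inner product $\langle\cdot,\cdot\rangle$ is *$\theta$-averaged*, $0<\theta\le1$, if $R=I-T$ satisfies
$$2\theta\langle Rw-Rw',w-w'\rangle\ge\|Rw-Rw'\|^2\quad\text{for all }w,w'.\tag{2.1}$$
Then $T$ is nonexpansive and $R$ is $2\theta$-Lipschitz.

**Lemma 2.1.** *Let $v\in\partial\varphi(a)$, let $K$ be the normal cone of $\partial\varphi(a)$ at $v$, and let $K^\circ$ be its polar.*

*(i) If $v'\in\partial\varphi(a')$ and $(v-v')\cdot(a-a')=0$, then $v\in\partial\varphi(a')$ and $v'\in\partial\varphi(a)$.*

*(ii) For all small $d$ and $d'$,*
$$v+d'\in\partial\varphi(a+d)\iff d\in K,\ \ d'\in K^\circ,\ \ d\cdot d'=0 .$$
*Moreover, $\partial\varphi(a+d)=\partial\varphi(a)$ for small $d\in K\cap(-K)$.*

*Proof.* These facts are standard. In (i), the product is the sum of the Fenchel–Young gaps of $(a',v)$ and $(a,v')$, so both gaps vanish. For small $d$, the difference $\varphi(a+d)-\varphi(a)$ is the support function of the polyhedron $\partial\varphi(a)$ [15, §23]. Hence $\partial\varphi(a+d)$ is the face of $\partial\varphi(a)$ exposed by $d$. Near $v$, this polyhedron coincides with $v+K^\circ$, and (ii) follows. ∎

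**Lemma 2.2** (Robinson [16]). *Let $\mathcal G$ be a set-valued map whose graph is a finite union of polyhedra, with $\mathcal G^{-1}(0)\neq\emptyset$. There are $C,\varepsilon>0$ such that $\operatorname{dist}(z,\mathcal G^{-1}(0))\le C\|r\|$ whenever $r\in\mathcal G(z)$ and $\|r\|\le\varepsilon$.*

**Lemma 2.3.** *(i) The set $\mathcal S$ is a polyhedron, on which $Ax$ and $Bz$ take constant values $\bar u$ and $\bar B$.*

*(ii) If $b$ is strictly complementary and $a\in\mathcal S$, then every point of the segment $(a,b]$ is strictly complementary. Hence so is every point of $\operatorname{ri}\mathcal S$.*

*Proof.* For $a,b\in\mathcal S$,
$$0\le(v_a-v_b)\cdot(a-b)=-(Ba-Bb)\cdot(a-b)\le0.\tag{2.2}$$
Strict convexity of $\psi$ shows that $Ax$, and therefore $Bz$, is constant on $\mathcal S$. Thus $\mathcal S=\mathcal G^{-1}(0)$, where
$$\mathcal G(z)=\{Ax-\bar u\}\times(\partial\varphi(z)+Mz+\bar B).\tag{2.3}$$
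So $\mathcal S$ is a finite union of polyhedra. It is also convex, being the zero set of a maximally monotone operator. Hence it is a polyhedron.

By (2.2) and Lemma 2.1(i), both $v_a$ and $v_b$ are subgradients at both $a$ and $b$. In particular, $\varphi$ is affine on $[a,b]$. Every $v\in\partial\varphi(b)$ satisfies $v\cdot(a-b)\le\varphi(a)-\varphi(b)$, with equality at $v_b$. If $v_b$ is a relative interior point, equality holds throughout, and so $\partial\varphi(b)\subset\partial\varphi(a)$. For $b'\in(a,b)$ we obtain $\partial\varphi(b')=\partial\varphi(a)\cap\partial\varphi(b)=\partial\varphi(b)$. The vector $v_{b'}$ is a strict convex combination of $v_a$ and $v_b$, so it lies in the relative interior of this set. ∎

## 3 A primal-dual splitting algorithm with random inertia

### 3.1 Derivation of the algorithm

Let $\Lambda\succ0$ be such that $(\nabla f(x)-\nabla f(x'))\cdot(x-x')\ge\|\nabla f(x)-\nabla f(x')\|^2_{\Lambda^{-1}}$ for all $x,x'$. Choose symmetric preconditioners $\Gamma,\Sigma\succ0$ with
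$$\Gamma^{-1}-D^*\Sigma D\succeq\kappa\Lambda\quad\text{for some }\kappa>\tfrac12 .\tag{3.1}$$
The primal-dual operator $T(\xi,\eta)=(\tilde x,\tilde y)$ is given by
$$\tilde y=(I+\Sigma\partial h^*)^{-1}(\eta+\Sigma D\xi),\qquad
\tilde x=(I+\Gamma\partial g)^{-1}\big(\xi-\Gamma\nabla f(\xi)-\Gamma D^*(2\tilde y-\eta)\big).$$
Equivalently, $t=Tw$ is the unique point such that
$$P(w-t)-Bw-Mt\in\partial\varphi(t),\qquad P=\begin{pmatrix}\Gamma^{-1}&D^*\\ D&\Sigma^{-1}\end{pmatrix}.\tag{3.2}$$
Thus $\operatorname{Fix}T=\mathcal S$.

From now on $\mathcal Z$ carries the inner product $\langle z,z'\rangle=z\cdot Pz'$. By (3.1) and the Schur complement formula, $P\succ0$ and $P^{-1}B$ is $\kappa$-cocoercive for this inner product. So $T$ is a forward-backward operator, and it is $\theta$-averaged with $1/\theta=2-1/(2\kappa)$; see [2, 17].

Let $\mathcal Z=\mathcal Z_1\oplus\dots\oplus\mathcal Z_J$ be an orthogonal decomposition for $\langle\cdot,\cdot\rangle$. Write $\Pi_\zeta$ for the projection onto $\bigoplus_{j\in\zeta}\mathcal Z_j$. Let $(\zeta^k)$ be i.i.d. random subsets of $\{1,\dots,J\}$ with $p_j=\mathbb P(j\in\zeta^1)>0$. We speak of *full updates* when all $p_j=1$.

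> **Algorithm 1.** Choose $z^0,z^1\in\mathcal Z$ and $\rho>0$. For $k\ge1$, draw $\alpha_k$ and $\zeta^k$, and set
> $$w^k=z^k+\alpha_k(z^k-z^{k-1}),\qquad \tilde z^k=Tw^k,\qquad z^{k+1}=w^k+\rho\,\Pi_{\zeta^k}(\tilde z^k-w^k).$$

This is iteration (5.3) of [1] with constant relaxation. There, the $\alpha_k$ are nondecreasing and bounded away from $1$. We assume the following instead.

**Assumption 3.1.** The $\alpha_k$ are i.i.d., nonnegative and independent of $(\zeta^k)$. With $m=\mathbb E\alpha_1$, $q=(\mathbb E\alpha_1^2)^{1/2}$ and $\nu=1/(\rho\theta)-1$:

1. $q<1$ and $m+q^2<\nu(1-q)^2$;
2. $\mathbb P(\alpha_1=0)>0$ and $\operatorname{ess\,sup}\alpha_1\ge1$.

**Remark 3.1.** Two admissible laws are the following.

(a) Take $\alpha_k=1$ with probability $1/10$, and $\alpha_k=0$ otherwise. This is admissible for $\rho=1$ whenever $\kappa\ge1$.

(b) Take $\alpha_k$ uniform on $(0,1)$ with probability $1/3$, and $\alpha_k=0$ otherwise. This is admissible whenever $2\rho\theta\le1$.

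**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold, and consider Algorithm 1 with full updates.*

*(i) For all $z^0,z^1$, almost surely, $z^k$ converges R-linearly to a point $z^\infty\in\mathcal S$, and $\tilde z^k\in\mathcal M$ for all large $k$.*

*(ii) Suppose also that $2\rho\theta<1$ and that $0$ is the only atom of $\alpha_1$. Then, for Lebesgue-almost every starting point $z^0=z^1$, almost surely $z^\infty\in\operatorname{ri}\mathcal S$. In particular, $z^\infty$ is strictly complementary if any solution is.*

### 3.2 Proofs of convergence

Let $\mathcal F_k=\sigma(\alpha_i,\zeta^i:i<k)$, $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$ and $d^k=z^k-z^{k-1}$. As in [3, 18], we use the weighted inner product
$$\langle z,z'\rangle_*=\sum_jp_j^{-1}\langle\Pi_{\{j\}} z,\Pi_{\{j\}}z'\rangle .$$
For fixed $r$ and $z$, it satisfies
$$\mathbb E\langle\Pi_{\zeta^1} r,z\rangle_*=\langle r,z\rangle,\qquad \mathbb E\|\Pi_{\zeta^1} r\|_*^2=\|r\|^2.\tag{3.3}$$
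The next lemma adapts the energy of Alvarez and Attouch [19] to random inertia. It allows arbitrary block sampling.

**Lemma 3.1.** *Let $T$ be any $\theta$-averaged operator with a fixed point, and let Assumption 3.1(1) hold.*

*(i) Almost surely, $z^k$ and $w^k$ converge to a point $z^\infty\in\operatorname{Fix}T$. The sequence $(z^k)$ is bounded in $L^2$, and the map $(z^0,z^1)\mapsto z^\infty\in L^2$ is Lipschitz.*

*(ii) The convergence is almost surely R-linear if, on each bounded set, there is a constant $C$ with*
$$\operatorname{dist}(z,\operatorname{Fix}T)\le C\|Tz-z\|.\tag{3.4}$$

*Proof.* Choose $\omega$ with $(m+q^2)/(1-q)<\omega<\nu(1-q)$, and put $c=m/(1-m)$. Since $m\le q$, we have $\omega>c$. With $d=z-z^-$, the quadratic form
$$V(z^-,z)=\|z\|_*^2-m\|z^-\|_*^2+\omega\|d\|_*^2=(1-m)\|z+cd\|_*^2+(\omega-c)\|d\|_*^2$$
is therefore positive definite.

Consider two runs driven by the same $(\alpha_k,\zeta^k)$, and mark their differences with a hat. Put $\hat u^k=\hat z^{k+1}-\hat w^k$ and $U_k=\mathbb E_k\|\hat u^k\|_*^2$. By (2.1) and (3.3),
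$$\begin{aligned}\mathbb E_k\|\hat z^{k+1}\|_*^2&\le\mathbb E_k\|\hat w^k\|_*^2-\nu U_k\\
&=(1+m)\|\hat z^k\|_*^2-m\|\hat z^{k-1}\|_*^2+(m+q^2)\|\hat d^k\|_*^2-\nu U_k.\end{aligned}$$
Since $\hat d^{k+1}=\alpha_k\hat d^k+\hat u^k$, Minkowski's inequality gives
$$\mathbb E_k\|\hat d^{k+1}\|_*^2\le\big(q\|\hat d^k\|_*+U_k^{1/2}\big)^2\le q\|\hat d^k\|_*^2+\frac{U_k}{1-q}.$$
By the choice of $\omega$, the sequence $V_k=V(\hat z^{k-1},\hat z^k)$ satisfies
$$\mathbb E_kV_{k+1}\le V_k-\varepsilon(\|\hat d^k\|_*^2+U_k)\tag{3.5}$$
for some $\varepsilon>0$.

Let the second run be constant, equal to $b\in\operatorname{Fix}T$. Then $U_k=\rho^2\mathbb E_k\|Tw^k-w^k\|^2$. Also $\|Tz^k-z^k\|\le\|Tw^k-w^k\|+2\alpha_k\|d^k\|$. Hence, with $\varepsilon'>0$ independent of $b$,
$$\mathbb E_kV_{k+1}\le V_k-\varepsilon'\big(\|d^k\|^2+\|Tz^k-z^k\|^2\big).\tag{3.6}$$
So $(z^k)$ is bounded in $L^2$, and the squared norms of $d^k$, $\alpha_kd^k$ and $Tz^k-z^k$ have summable expectations. These three sequences tend to zero almost surely.

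By supermartingale convergence, $\|z^k-b\|_*$ converges almost surely for all $b$ in a countable dense subset of $\operatorname{Fix}T$, and hence for all fixed points. Every cluster point is a fixed point, so $z^k$ converges. The Lipschitz property follows from (3.5) and Fatou's lemma.

For (ii), let $Y_k=\min_{b\in\operatorname{Fix}T}V(z^{k-1}-b,z^k-b)$. Then
$$(\omega-c)\|d^k\|_*^2\le Y_k\le C\big(\operatorname{dist}(z^k,\operatorname{Fix}T)^2+\|d^k\|^2\big).$$
Apply (3.6) with the minimizing $b$, and use (3.4). For each integer $n$ there is $\varrho_n<1$ such that $\mathbb E_kY_{k+1}\le\varrho_nY_k$ on $\{\|z^k\|\le n\}$. Therefore
$$\mathbb E\big[Y_k\mathbf 1\{\|z^i\|\le n\text{ for all }i<k\}\big]\le\varrho_n^{k-1}Y_1 .$$
By the Borel–Cantelli lemma, $d^k$ decays geometrically almost surely on $\{\sup_k\|z^k\|\le n\}$. The union of these events has probability one. ∎

We return to the primal-dual operator. The error bound below follows the method of Luo and Tseng [20].

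**Lemma 3.2.** *Under Assumption 2.1, $T$ satisfies (3.4). Moreover, every $a\in\mathcal S$ has an open neighbourhood $O_a$ such that*
$$\langle Tw-w,b-a\rangle\ge0\quad\text{for all }w\in O_a,\ b\in\mathcal S.\tag{3.7}$$
*If $w\in O_a$ and equality holds for every $b\in\mathcal S$, then $Tw\in\mathcal M$.*

*Proof.* Let $t=Tw$, and let $v\in\partial\varphi(t)$ be the left side of (3.2). For $b\in\mathcal S$, put
$$G(b)=(v-v_b)\cdot(t-b)\ge0 .$$
Since $M$ is skew, $G(b)=(v+\bar B+Mt)\cdot(t-b)$. The first component of $Bw-\bar B$ lies in the range of $A^*$, so $(Bw-\bar B)\cdot(a-b)=0$ by Lemma 2.3(i). Therefore
$$G(b)-G(a)=(v+Bw+Mt)\cdot(a-b)=\langle Tw-w,b-a\rangle .$$
As $w\to a$, we have $(t,v)\to(a,v_a)$. Lemma 2.1(ii) then gives $G(a)=0$ for $w$ near $a$. This proves (3.7). The equality case follows from Lemma 2.1(i).

Now let $w$ range over a bounded set. Write $t=(\tilde x,\tilde y)$, and let $b$ be the point of $\mathcal S$ nearest to $t$. The vector $r=P(w-t)+Bt-Bw$ satisfies $\|r\|\le C\|Tw-w\|$ and
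$$v+Mt+\bar B=r-(Bt-\bar B).$$
Thus $G(b)\ge0$ reads $(Bt-Bb)\cdot(t-b)\le r\cdot(t-b)$. Strong convexity of $\psi$ on bounded sets gives
$$\|A\tilde x-\bar u\|^2\le C\|r\|\,\|t-b\| .$$
Since $\nabla f$ is Lipschitz and constant along $\ker A$, we also have $\|Bt-\bar B\|\le C\|A\tilde x-\bar u\|$. When $\|Tw-w\|$ is small, Lemma 2.2 applied to (2.3) yields
$$\|t-b\|\le C\big(\|r\|+\sqrt{\|r\|\,\|t-b\|}\big).$$
Hence $\|t-b\|\le C\|r\|$, which gives (3.4). When $\|Tw-w\|$ is bounded below, (3.4) is immediate. ∎

### 3.3 Proof of identification

Inequality (3.7) says that near a boundary point of $\mathcal S$, the operator never pushes against a direction that points into $\mathcal S$. An overshoot in such a direction cannot be undone. The next lemma shows that an overshoot must occur.

**Lemma 3.3.** *Let Assumption 3.1(2) hold. Let $(\ell_k)$ be a real process adapted to $(\mathcal F_k)$, and put $\Delta_k=\ell_k-\ell_{k-1}$. Almost surely, the following implication holds: if $\ell_k\to0$ R-linearly and $\Delta_{k+1}\ge\alpha_k\Delta_k$ for all large $k$, then $\ell_k=0$ for all large $k$.*

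*Proof.* For integers $n\ge1$, define
$$E_k^n=\{0<-\ell_k\le n\Delta_k\},\qquad H_k^n=\Big\{\sum_{i=0}^n\alpha_k\alpha_{k+1}\cdots\alpha_{k+i}>n\Big\}.$$
We have $E_k^n\in\mathcal F_k$ and $H_k^n\in\mathcal F_{k+n+1}$. The event $H_k^n$ is independent of $\mathcal F_k$. Its probability does not depend on $k$, and it is positive because $\operatorname{ess\,sup}\alpha_1\ge1$. Apply the conditional Borel–Cantelli lemma along each residue class modulo $n+1$. Almost surely, for every $n$, if $E_k^n$ occurs infinitely often, then so does $E_k^n\cap H_k^n$.

Fix an outcome with this property, on which $\alpha_k=0$ infinitely often and the two hypotheses hold. After a late step with $\alpha_k=0$, all increments are nonnegative. So $\ell_k$ is eventually nondecreasing, with limit $0$.

Suppose that $\ell_k<0$ for all large $k$. R-linear convergence prevents the ratio $\ell_{k-1}/\ell_k=1+\Delta_k/|\ell_k|$ from tending to $1$. Hence, for some $n$, the event $E_k^n$ occurs infinitely often. At a large $k$ where $H_k^n$ occurs too,
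$$\ell_{k+n+1}\ge\ell_k+\Delta_k\sum_{i=0}^n\alpha_k\cdots\alpha_{k+i}>\ell_k+n\Delta_k\ge0 .$$
This is a contradiction. ∎

**Lemma 3.4.** *Suppose that $2\rho\theta<1$ and that $\alpha_1$ has no atom other than $0$. Let $\mathcal E\subset\mathcal Z$ be a Borel null set. For any block sampling and almost every $z^0=z^1$, almost surely no $w^k$ lies in $\mathcal E$.*

*Proof.* Call a Lipschitz map $\mathcal Z\to\mathcal Z$ *regular* if its derivative is invertible almost everywhere. By the area formula, the preimage of a null set under a regular map is null.

Regard $z^k$ and $w^k$ as random Lipschitz functions of the starting point, and let $\mathsf J_k$ be the derivative of $z^k$. The map $z^1$ is regular. Suppose that $z^k$ is regular. At almost every point, $\det(\mathsf J_k+\alpha(\mathsf J_k-\mathsf J_{k-1}))$ is a polynomial in $\alpha$ that does not vanish at $0$. Since $\alpha_k$ is independent of $\mathcal F_k$, it is almost surely not a root. By Fubini's theorem, $w^k$ is almost surely regular.

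Each map $I+\rho\Pi_\zeta(T-I)$ multiplies distances by at least $1-2\rho\theta>0$. Hence $z^{k+1}$ is regular too. Induction and a second application of Fubini's theorem finish the proof. ∎

*Proof of Theorem 3.1.* R-linear convergence follows from Lemmas 3.1 and 3.2.

The polyhedron $\mathcal S$ is the union of the relative interiors of its finitely many faces. For each face $F$, cover $\operatorname{ri}F$ by countably many sets $O_a$ with $a\in\operatorname{ri}F$. It suffices to work on the event $\{z^\infty\in O_a\cap\operatorname{ri}F\}$ for one such pair $(F,a)$.

Fix $b\in\operatorname{ri}\mathcal S$, and let $e$ be the component of $b-a$ orthogonal to $F-a$. Since $a\in\operatorname{ri}F$, inequality (3.7) shows that $Tw-w$ is orthogonal to $F-a$ for $w\in O_a$. Hence
$$\langle Tw-w,e\rangle=\langle Tw-w,b-a\rangle\ge0\qquad(w\in O_a).$$
Put $\ell_k=\langle z^k-a,e\rangle$. On our event, $\ell_k\to0$ R-linearly, and for large $k$
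$$\Delta_{k+1}=\alpha_k\Delta_k+\rho\langle Tw^k-w^k,e\rangle\ge\alpha_k\Delta_k .$$
By Lemma 3.3, $\ell_k=0$ eventually. Thus, for large $k$,
$$\langle w^k-a,e\rangle=0\quad\text{and}\quad\langle Tw^k-w^k,b-a\rangle=0.\tag{3.8}$$
The affine function $b'\mapsto\langle Tw^k-w^k,b'-a\rangle$ is nonnegative on $\mathcal S$ and vanishes at the relative interior point $b$. So it vanishes on $\mathcal S$, and Lemma 3.2 gives $\tilde z^k\in\mathcal M$. This proves (i).

If $F\ne\mathcal S$, then $b\notin\operatorname{aff}F$, so $e\ne0$. By (3.8), on the event $\{z^\infty\notin\operatorname{ri}\mathcal S\}$, some $w^k$ lies in a countable union of hyperplanes. This union does not depend on the starting point. Lemmas 3.4 and 2.3(ii) now give (ii). ∎

### 3.4 Connections to other algorithms

For a linear program, $T$ is the PDHG operator, and one may take $\theta=1/2$. Every solvable linear program has a strictly complementary solution, by the Goldman–Tucker theorem. Hence PDHG with any $\rho\in(0,1)$ and the law of Remark 3.1(b) converges almost surely to a strictly complementary solution, from almost every starting point.

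The proof that $z^\infty\in\operatorname{ri}\operatorname{Fix}T$ used only averagedness, (3.4), (3.7) and the polyhedrality of $\operatorname{Fix}T$. These hold for *every* piecewise affine averaged operator with a fixed point. Indeed, the fixed point set is a convex finite union of polyhedra, and Lemma 2.2 gives (3.4). Near a fixed point $a$ we have $T(a+w)=a+T_aw$, where $T_a$ is nonexpansive and positively homogeneous. Letting $t\to\infty$ in
$$\|T_aw-t(b-a)\|^2\le\|w-t(b-a)\|^2$$
gives (3.7). The relative interior conclusion therefore also holds for the Douglas–Rachford operator of a convex quadratic program.

## 4 Coordinate descent

With random blocks, the inequality $\Delta_{k+1}\ge\alpha_k\Delta_k$ holds only in conditional expectation, and an overshoot can be undone. A different argument is needed.

**Theorem 4.1.** *Let Assumptions 2.1 and 3.1 hold. Suppose that $f$ is quadratic or affine, that some solution is strictly complementary, and that*
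$$2\rho\theta\max_jp_j<1.\tag{4.1}$$
*Then statements (i) and (ii) of Theorem 3.1 hold for Algorithm 1 with random blocks. In (i), one also has $\partial\varphi(\tilde z^k)=\partial\varphi(z^\infty)$ for all large $k$.*

Condition (4.1) holds automatically if $\rho\le1$ and one of $J\ge2$ blocks is chosen uniformly.

### 4.1 Randomized Krasnosel'skii–Mann iterations on cones

**Lemma 4.1.** *Let $T$ be $\theta$-averaged and positively homogeneous, and let $L$ be linear. Suppose that $\mathcal C=\{w:Tw=Lw\}$ is a convex cone whose interior contains a fixed point $e$ of $T$. Put $W=\mathcal C\cap(-\mathcal C)$, and suppose that*
$$T(w+w')=Tw+Lw'\quad\text{for all }w\in\mathcal Z,\ w'\in W.\tag{4.2}$$
*Then $\operatorname{Fix}T\subset\mathcal C$. Under Assumption 3.1 and (4.1), almost surely on $\{z^\infty\in W\}$ we have $w^k\in W$ for all large $k$.*

*Proof.* The map $L$ agrees with $T$ on an open set, so it is $\theta$-averaged. As for every linear nonexpansive map, the range of $L-I$ is orthogonal to $\operatorname{Fix}L$. Subtracting an element of $W\cap\operatorname{Fix}L$ from $e$, we may assume that $e$ is orthogonal to this subspace for $\langle\cdot,\cdot\rangle_*$.

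Put $\delta(w)=\langle Tw-w,e\rangle=\langle Tw-Lw,e\rangle$. For large $t$ we have $w+te\in\mathcal C$. Applied to $w+te$ and $w$, inequality (2.1) gives $2\theta t\,\delta(w)\ge\|Tw-Lw\|^2$. Hence
$$\delta(w)\ge0,\qquad\text{and}\qquad\delta(w)=0\ \Longrightarrow\ w\in\mathcal C.\tag{4.3}$$
In particular, $\operatorname{Fix}T\subset\mathcal C$.

A *state* is a pair $s=(z^-,z)$ of consecutive iterates. Let $\Phi_{\alpha,\zeta}(s)$ be the next state. Call $(\alpha,\zeta)$ *admissible* if it lies in the support of $(\alpha_1,\zeta^1)$, and then call $\Phi_{\alpha,\zeta}(s)$ a *successor* of $s$. Let $\pi(s)$ be the probability that the run from $s$ has $z^\infty\notin W$. By Lemma 3.1(i), $\pi$ is lower semicontinuous. Define
$$\begin{aligned}
\mathcal N&=\{s:\pi(s)=0\},\\
\mathcal N_1&=\{s\in\mathcal N:\ w^k\in\mathcal C\text{ for all }k,\text{ along every admissible sequence}\},\\
\mathcal N_0&=\{s:\ w^k\in W\text{ for all }k,\text{ along every admissible sequence}\}.
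\end{aligned}$$
Then $\mathcal N_0\subset\mathcal N_1\subset\mathcal N$. The set $\mathcal N$ is closed, and $\pi(s)=\mathbb E\,\pi(\Phi_{\alpha_1,\zeta^1}(s))$. So $\mathcal N$ contains all successors of its elements, and the same is true of $\mathcal N_1$ and $\mathcal N_0$. We show that the three sets coincide.

*Step 1: all successors of a state in $\mathcal N$ lie in $\mathcal N_1$.* Put $\ell(z)=\langle z,e\rangle_*$ and $\Delta(s)=\ell(z-z^-)$. Averaging over $\zeta$ only, we get from (3.3)
$$\mathbb E_\zeta\,\Delta(\Phi_{\alpha,\zeta}(s))=\alpha\Delta(s)+\rho\,\delta(w),\qquad w=z+\alpha(z-z^-).\tag{4.4}$$
With $c=m/(1-m)$, the process $\ell(z^k)+c\,\ell(d^k)$ is therefore a submartingale. It is bounded in $L^2$ and converges to $\ell(z^\infty)$. If $s\in\mathcal N$, then $z^\infty\in W\cap\operatorname{Fix}L$, so this limit is $0$. Consequently
$$\ell(z)+c\Delta(s)\le0\qquad(s\in\mathcal N).\tag{4.5}$$

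Fix $\alpha^*\ge1$ in the support of $\alpha_1$. Suppose that $s\in\mathcal N$ and $\Delta(s)>0$. By (4.4) with $\alpha=\alpha^*$, we can choose a chain of successors along which $\Delta$ never decreases. Then $\ell\to+\infty$ along the chain, contrary to (4.5). So $\Delta\le0$ on $\mathcal N$. Along the random run from $s\in\mathcal N$, the sequence $\ell(z^k)$ is thus nonincreasing with limit $0$, which gives $\ell(z)\ge0$.

By (4.4) with $\alpha=0$, some successor $s^+=(z,z^+)$ has $\Delta(s^+)\ge0$. Then (4.5) gives $\ell(z)\le\ell(z^+)+c\Delta(s^+)\le0$. Hence $\ell(z)=0$ for every $(z^-,z)\in\mathcal N$.

It follows that $\Delta=0$ at every state reached from $\mathcal N$ in one or more admissible steps. At such a state, (4.4) gives $\delta(w)=0$ for every $\alpha$ in the support. By (4.3), $w\in\mathcal C$.

*Step 2: $\mathcal N_1=\mathcal N_0$.* Neither set changes if $T$ is replaced by $L$ in the iteration. The iterates and the limit of the $L$-iteration depend linearly on $s$. So $\mathcal N_1$ is a closed convex cone, and its lineality space is $\mathcal N_0$.

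Let $\bar\Pi=\mathbb E\,\Pi_{\zeta^1}$ and $\bar L=I+\rho\bar\Pi(L-I)$. The number $1$ is a convex combination of $0$ and $\alpha^*$. By convexity, both $\mathcal N_1$ and $\mathcal N_0$ are invariant under
$$\bar\Phi(z^-,z)=(z,\bar L(2z-z^-)).$$

The map $\bar L$ is nonexpansive for $\|\cdot\|_*$, by (2.1), (3.3) and Jensen's inequality. By (4.1), $\|\bar L-I\|<1$. So the real eigenvalues of $\bar L$ lie in $(0,1]$, and its generalized eigenspace for $1$ is $\operatorname{Fix}L$.

The characteristic polynomial of $\bar\Phi$ is $\prod_i(\mu^2-(2\mu-1)\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\bar L$. A real root must satisfy $0<\mu^2/(2\mu-1)\le1$, which forces $\mu=1$. Counting multiplicities, the generalized eigenspace of $\bar\Phi$ for $1$ is $\operatorname{Fix}L\times\operatorname{Fix}L$.

Suppose that $\mathcal N_1\ne\mathcal N_0$, and let $X=\operatorname{span}\mathcal N_1$. The map induced by $\bar\Phi$ on $X/\mathcal N_0$ preserves a nonzero, closed, pointed convex cone. By the Perron–Frobenius theorem for cones [21, Chapter 1], such a map has a real eigenvalue, which here must be $1$. So there is a state $(z^-,z)\in X\setminus\mathcal N_0$ with $z^-,z\in\operatorname{Fix}L$.

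From this state the $L$-iteration is $z^{k+1}=w^k$, and its limit is
$$z+(\alpha_1+\alpha_1\alpha_2+\cdots)(z-z^-).$$
Since the state lies in $X$, linearity shows that this limit is in $W$ almost surely. The random coefficient is not constant, so $z$ and $z^-$ lie in $W$. Then every $w^k$ lies in $W$, and the state belongs to $\mathcal N_0$. This is a contradiction.

*Step 3: $\mathcal N=\mathcal N_0$.* By (4.1), the map $\bar T=I+\rho\bar\Pi(T-I)$ is injective. Hence so is
$$\Psi(z^-,z)=\mathbb E_\zeta\Phi_{\alpha^*,\zeta}(z^-,z)=\big(z,\bar T(z+\alpha^*(z-z^-))\big).$$
It maps the subspace $\mathcal N_0$ linearly into itself, and therefore onto itself. By Steps 1 and 2, $\Psi(\mathcal N)\subset\mathcal N_0$. Injectivity gives $\mathcal N\subset\mathcal N_0$.

*Step 4: conclusion.* The function $\pi$ is invariant under positive scaling. By (4.2), it is also invariant under translation by $\mathcal N_0$. By Step 3, it is positive on the unit sphere of $\mathcal N_0^\perp$. Lower semicontinuity gives $\pi_0>0$ such that $\pi\ge\pi_0$ outside $\mathcal N_0$.

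By the Markov property and Lévy's zero-one law, almost surely
$$\pi(z^{k-1},z^k)=\mathbb P(z^\infty\notin W\mid\mathcal F_k)\to\mathbf 1\{z^\infty\notin W\}.$$
On $\{z^\infty\in W\}$, the state therefore lies in $\mathcal N_0$ for all large $k$. ∎

### 4.2 Proof of Theorem 4.1

R-linear convergence again follows from Lemmas 3.1 and 3.2.

Let $B_0$ be the linear part of the affine map $B$. For $a\in\mathcal S$, let $K_a$ be the normal cone of $\partial\varphi(a)$ at $v_a$. Define $t=T_aw$ by
$$t\in K_a,\qquad v:=P(w-t)-B_0w-Mt\in K_a^\circ,\qquad t\cdot v=0.\tag{4.6}$$
This complementarity problem has a unique solution because $P+M$ is strongly monotone. The map $T_a$ is positively homogeneous. By (3.2) and Lemma 2.1(ii), $T(a+w)=a+T_aw$ for small $w$. By scaling, $T_a$ is $\theta$-averaged and fixes every point of $\mathcal S-a$.

We check the hypotheses of Lemma 4.1 for $T_a$. By Lemma 2.3(ii), there is a strictly complementary solution $b$ as close to $a$ as we wish. The cone $K_b$ is a subspace, so $L=T_b$ is linear. With $e=b-a$, we have $T_a(e+w)=e+Lw$ for small $w$. Homogeneity gives $Le=e$, so $T_a=L$ near $e$.

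Put $L'w=P(w-Lw)-B_0w-MLw$. By (4.6) at $b$, we have $Lw\cdot L'w=0$ for every $w$. Therefore
$$\mathcal C=\{w:T_aw=Lw\}=\{w:Lw\in K_a,\ L'w\in K_a^\circ\},$$
which is a convex cone. Let $W_a$ be its lineality space. For $w'\in W_a$, we have $\pm Lw'\in K_a$ and $\pm L'w'\in K_a^\circ$. Adding $(Lw',L'w')$ to $(t,v)$ then preserves the three conditions in (4.6). This proves (4.2).

Shrink $O_a$ so that $T=a+T_a(\cdot-a)$ on it, and so that Lemma 2.1(ii) applies there. For each face $F$ of $\mathcal S$, cover $\operatorname{ri}F$ by countably many $O_a$ with $a\in\operatorname{ri}F$. For each such $a$ and each $n$, run the $T_a$-iteration from $(z^{n-1}-a,z^n-a)$, using $(\alpha_k,\zeta^k)_{k\ge n}$. Lemma 4.1 applies to each of these countably many runs, conditionally on $\mathcal F_n$.

On $\{z^\infty\in O_a\cap\operatorname{ri}F\}$, the run with $n$ large coincides with $(z^k-a)$. Since $a\in\operatorname{ri}F$ and $z^\infty\in F$, both vectors $\pm(z^\infty-a)$ are fixed by $T_a$. Hence they lie in $W_a$. Lemma 4.1 gives
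$$w^k-a\in W_a\quad\text{for all large }k.\tag{4.7}$$
For these $k$, the vector $Tw^k-w^k=(L-I)(w^k-a)$ is orthogonal to $\operatorname{Fix}L\supset\mathcal S-a$. So $\tilde z^k\in\mathcal M$ by Lemma 3.2. Also, $\tilde z^k-a$ and $z^\infty-a$ lie in $LW_a\subset K_a\cap(-K_a)$. Lemma 2.1(ii) gives $\partial\varphi(\tilde z^k)=\partial\varphi(a)=\partial\varphi(z^\infty)$ for large $k$.

Finally, if $W_a=\mathcal Z$, then $T_a$ is linear. In that case $\mathcal S$ coincides with an affine subspace near $a$, so $F=\mathcal S$. For every proper face, (4.7) therefore places $w^k$ in one of countably many proper affine subspaces. Lemma 3.4 gives (ii). ∎

## 5 Application to minibatch and distributed optimization

### 5.1 Problem setting

Consider
$$\min_{x\in\mathbb R^d}\ \bar f(x)+\gamma\|x\|_1,\qquad\bar f=\sum_{n=1}^Nf_n,\quad\gamma>0,\tag{5.1}$$
where each $f_n$ satisfies Assumption 2.1(2). Following [1, Sections 6–8], put
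$$f(x_1,\dots,x_N)=\sum_nf_n(x_n),\qquad g(x_1,\dots,x_N)=\frac\gamma N\sum_n\|x_n\|_1,$$
and let $h$ be the indicator function of a subspace $\mathcal Q$.

In the *minibatch* algorithm, $D=I$, $\mathcal Q=\{x_1=\dots=x_N\}$, $\Gamma=\tau I$ and $\Sigma=\sigma I$. Block $n$ is $(x_n,y_n)$. With $\bar\xi$ and $\bar\eta$ denoting averages over $n$, the operator $T$ is
$$\begin{aligned}\tilde y_n&=\eta_n-\bar\eta+\sigma(\xi_n-\bar\xi),\\ \tilde x_n&=\operatorname{prox}_{(\tau\gamma/N)\|\cdot\|_1}\big(\xi_n-\tau\nabla f_n(\xi_n)-\tau(2\tilde y_n-\eta_n)\big).\end{aligned}\tag{5.2}$$

In the *distributed* algorithm on a connected graph, $(Dx)_{nn'}=x_n$ for each ordered pair of neighbours, and $\mathcal Q=\{y:y_{nn'}=y_{n'n}\}$. The map $\Gamma$ acts on $x_n$ as $\tau/\deg n$, and $\Sigma=\sigma I$. Block $n$ is $(x_n,(y_{nn'})_{n'\sim n})$.

In both cases the blocks are orthogonal for $P$, and $Dx\in\mathcal Q$ exactly when all $x_n$ are equal.

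**Theorem 5.1.** *Let $x^*$ solve (5.1), and put $I_0=\{i:|\partial_i\bar f(x^*)|<\gamma\}$. Run either algorithm under (3.1) and Assumption 3.1. Suppose that either*

*(a) the updates are full, or*

*(b) the $f_n$ are quadratic, $I_0=\{i:x_i^*=0\}$, and (4.1) holds.*

*Then almost surely, for all large $k$, we have $\tilde x^k_{n,i}=0$ for every $n$ and every $i\in I_0$. If $\rho=1$, the same holds for $x^k_{n,i}$.*

*Proof.* The vectors $u_n=N^{-1}\nabla\bar f(x^*)-\nabla f_n(x^*)$ sum to zero. So $(u_n)=D^*y$ for some $y\in\mathcal Q^\perp$. For $b=((x^*,\dots,x^*),y)$, every primal block of $v_b$ equals $-N^{-1}\nabla\bar f(x^*)$. The dual part of $v_b$ lies in the subspace $\mathcal Q=\partial h^*(y)$. Thus $b\in\mathcal S$, and in case (b) it is strictly complementary.

Theorem 3.1 or Theorem 4.1 gives $-\nabla\bar f(x^*)\in\gamma\,\partial\|\cdot\|_1(\tilde x_n^k)$ for large $k$. This proves the first claim.

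Let $\rho=1$. Almost surely, block $n$ is updated at two consecutive iterations infinitely often. After a sufficiently late such pair, $x_{n,i}$ and its last increment are both zero. They then remain zero, whether or not the block is updated. ∎

If $x^*$ is unique and $I_0=\{i:x^*_i=0\}$, every batch or agent thus recovers the exact support in finite time. For $\rho=1$ and $\kappa\ge1$, the coin toss of Remark 3.1(a) suffices.

### 5.2 Sharpness of the threshold

Fix $\beta\in(0,1)$ and $N\ge2$. Take $d=1$, $\gamma=N$ and
$$f_n(x)=\frac{\beta}{2\tau}x^2-x\quad(n<N),\qquad f_N(x)=\frac\beta{2\tau}x^2.\tag{5.3}$$
This Lasso problem is strongly convex. Its solution $x^*=0$ is nondegenerate, since $|\bar f'(0)|=N-1<\gamma$. The point $z=0$ is a primal-dual solution of the minibatch problem that is not strictly complementary. Condition (3.1) holds with $\kappa=(1-\tau\sigma)/\beta$ whenever this number exceeds $1/2$.

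Let $\mathcal V\subset\mathcal Z$ be the four-dimensional subspace on which the first $N-1$ blocks are equal. For $N=2$ it is the whole space.

**Theorem 5.2.** *Let $\bar\alpha\in[0,1)$, $\rho\in(0,1]$ and $\beta\in(0,1)$. There is $\epsilon_0>0$ such that, whenever $\tau\sigma/N<\epsilon_0$, some nonempty open subset of $\mathcal V$ has the following property. For every $z^0=z^1$ in it and every sequence $(\alpha_k)$ in $[0,\bar\alpha]$, the minibatch algorithm with full updates for (5.3) converges to $0$, and*
$$\tilde x_1^k=\dots=\tilde x_{N-1}^k>0=\tilde x_N^k\qquad\text{for all }k.$$

So both conclusions of Theorem 3.1 fail when $\operatorname{ess\,sup}\alpha_1<1$. The failure occurs for $N=2$ with small $\sigma$. It also occurs for any prescribed step sizes with $\tau\sigma<1$, on taking $\beta$ small and then $N$ large.

*Proof.* Put $\epsilon=\tau\sigma/N$. Define a linear map $L$ on $\mathcal V$ by the formula for $\tilde y$ in (5.2), together with
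$$\tilde x_n=(1-\beta)\xi_n-\tau(2\tilde y_n-\eta_n)\quad(n<N),\qquad\tilde x_N=0 .$$
We have $Tw=Lw$ for every small $w\in\mathcal V$ at which this formula gives $\tilde x_1>0$.

The range of $L$ lies in the plane $\{x_N=0,\ \sum_ny_n=0\}$ of $\mathcal V$. In the coordinates $(-\tau y_1,x_1)$, the restriction of $L$ to this plane is
$$\begin{pmatrix}1&-\epsilon\\1&1-\beta-2\epsilon\end{pmatrix}.$$
Its eigenvalues are $1-\mu_1$ and $1-\mu_2$, where $\mu_1,\mu_2$ solve $\mu^2-(\beta+2\epsilon)\mu+\epsilon=0$. As $\epsilon\downarrow0$, we have $\mu_1\to0^+$ and $\mu_2\to\beta$. So for small $\epsilon$, the map $L$ is diagonalizable, with eigenvalues $1-\mu_1,\,1-\mu_2,\,0,\,0$. The first eigenvector can be normalized to have $x_1=1$.

In the $L$-iteration, each coordinate in the eigenbasis satisfies
$$\phi_{k+1}=\lambda(\phi_k+\alpha_kd_k),\qquad d_k=\phi_k-\phi_{k-1},\qquad\phi_0=\phi_1 .$$
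Here $\lambda=1-\rho\mu_1$ for the first coordinate, and $\lambda\in[0,1-\rho\beta/2]$ for the other three.

Consider one of the last three coordinates. Multiplying $(1-\lambda)\phi_{k+1}+\lambda d_{k+1}=\lambda\alpha_kd_k$ by $2d_{k+1}$ gives
$$(1-\lambda)\phi_{k+1}^2+d_{k+1}^2\le(1-\lambda)\phi_k^2+\bar\alpha^2d_k^2 .$$
So $H_k=(1-\lambda)\phi_k^2+\frac{1+\bar\alpha^2}2d_k^2$ decreases by at least $\frac{1-\bar\alpha^2}2(d_k^2+d_{k+1}^2)$ at step $k$. Since $(1-\lambda)\phi_k=\lambda\alpha_kd_k-d_{k+1}$, this decrease is at least a fixed fraction of $H_k$. Hence $|\phi_k|\le C\varrho_0^k|\phi_1|$, where $C$ and $\varrho_0<1$ depend only on $\bar\alpha$, $\rho$ and $\beta$.

For the first coordinate, fix $\varrho$ with $\max(\bar\alpha,\varrho_0)<\varrho<1$. Then $1-\bar\alpha(1/\varrho-1)>\varrho$. So for small $\epsilon$,
$$\lambda\big(1-\bar\alpha(1/\varrho-1)\big)\ge\varrho .$$
If $\phi_1>0$, induction gives $\varrho\phi_k\le\phi_{k+1}\le\lambda\phi_k$ for all $k$.

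Choose the first coordinate of the starting point small and positive, and the other three sufficiently small relative to it. These conditions define an open set that does not depend on $(\alpha_k)$. The first coordinate contributes at least $(1-\mu_1)\varrho^k\phi_1$ to $\tilde x_1^k$, and this exceeds the other contributions for every $k$. All $w^k$ remain small. By induction, the $L$-iteration is the true iteration. ∎

**Remark 5.1.** Random choice of batches does not replace inertia. In (5.3), take $N=2$, $\tau=\rho=1$, $\sigma\le1/18$, $\beta=1-\sigma$ and $\alpha_k\equiv0$. Write $r_1=-y_1$ and $r_2=y_2$. Consider the states with
$$x_2=0<x_1,\qquad |r_1-r_2|\le3\sigma x_1,\qquad|r_1-x_1|\le3\sigma x_1,\qquad r_1,r_2<1 .$$
Put $r=(r_1+r_2-\sigma x_1)/2$. By (5.2), updating batch 1 sends $(x_1,r_1,r_2)$ to $(r_2,r,r_2)$. Updating batch 2 sends it to $(x_1,r_1,r)$ and keeps $x_2=0$. Since $|r-r_i|\le2\sigma x_1$ and $r_2\ge2x_1/3$, both updates preserve this set of states. So $x_1^k>0$ forever, for every order of the batches.

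## 6 Conclusion

The customary bound $\sup_k\alpha_k<1$ allows primal-dual iterates to approach a degenerate solution without ever becoming sparse. Random inertia that reaches $1$ excludes this behaviour at no extra cost per iteration. With under-relaxation, it also selects a relative interior solution.

Two limitations remain. Our results are qualitative: the proofs wait for runs of large $\alpha_k$, which may be rare on ill-conditioned problems, and they give no bound on the identification time. Also, for the logistic loss we have proved identification only with full updates. The case of random blocks with a non-quadratic loss remains open.
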